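# The Price of Hindsight in Distance-to-End Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Experience replay can favor transitions near the end of an episode, whose Bellman targets are more accurate. ReMERT (Liu et al., 2021) does so using the distance to end recorded in the buffer. In a stochastic environment this record depends on the outcome of the transition that it weights, so the agent solves the wrong MDP even with unlimited data. We determine the cost, for returns in $[0,1]$ and weights that decrease with the distance and vary by at most a factor $\kappa$. On-policy evaluation is safe at every horizon: for a deterministic policy, the learned value lies between the expected worst and best of $\kappa$ episodes, and both bounds are sharp. Greedy control is not safe. As $\kappa\to1$, its worst-case regret at horizon $H$ follows the law $2\Phi\big((\kappa-1)\sqrt H/4\big)-1$. Softmax control at temperature $\alpha$ removes the dependence on the horizon. Its worst-case regularized regret follows the law $1-(1-e^{-z})/z$, where $z=(\kappa-1)^2/(4\alpha)$.

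## 1 Introduction

Off-policy reinforcement learning reuses stored transitions, and prioritized replay decides how much each of them counts [2, 3]. Liu et al. [1] derive priorities from regret minimization and conclude that accurate Q values deserve more weight. Their algorithm ReMERT measures accuracy by the *distance to end*, the number of steps left in the episode.

Their ideal weight averages over future trajectories. In practice this average is estimated from the distances recorded in the buffer. When state-action pairs do not repeat, each transition has only its own record. Liu et al. note that the resulting weights can have large variance in random environments. They also cause a bias that more episodes do not remove, because outcomes that shorten the episode are counted too often.

In this paper, we ask what this algorithm converges to and how much regret its limit has. Each transition probability is distorted by at most a factor $\kappa$, but such distortions normally accumulate over the horizon. We show that distance-to-end weights behave differently. All the distortions along an episode come from forecasts of one quantity, its length, and they telescope under the policy that collected the data. This gives a sharp bound on the critic that does not involve the horizon.

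We then turn to control, where the agent must also judge policies that did not collect the data. A greedy agent can lose almost the entire return however close $\kappa$ is to one, while its critic stays accurate for its own policy at every state-action pair. A softmax agent has small regularized regret at every horizon once its temperature is much larger than $(\kappa-1)^2$. In both cases we find the exact limiting worst-case regret. To our knowledge, these are the first guarantees for the limit of replay weighted by recorded distances to end.

## 2 Background

### 2.1 Preliminaries

We consider finite MDPs with kernel $P$, rewards $r(s,a,s')\ge0$, discount $\gamma\in(0,1]$, initial state $s_0$ and terminal state $\bot$. Every path reaches $\bot$ within $H$ steps. No state is revisited, so the recurring probability of [1] is zero throughout. The *height* of a state is the length of its longest path to $\bot$.

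Let $m(s)$ be the largest discounted return of a path from $s$. We assume $m(s)\le1$ for all $s$. The length of an episode is $T$, its discounted return is $R$, and $\eta(\pi)=\mathbb E^\pi_{s_0}R$. The probability that $\pi$ visits $(s,a)$ is $d^\pi(s,a)$. When $(s,a)$ is understood, $Pf$ and $\operatorname{Var}f$ are the mean and variance of $f(s')$ under $P(\cdot|s,a)$.

Given a temperature $\alpha\ge0$ and a reference policy $\pi_{\rm ref}$ with full support, define
$$J_\alpha(\pi)=\eta(\pi)-\alpha D(\pi),\qquad D(\pi)=\mathbb E^\pi\sum_{t<T}\gamma^t\,\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\pi_{\rm ref}(\cdot|s_t)\big),$$
and $\mathrm{Regret}_\alpha(\pi)=\max_{\pi'}J_\alpha(\pi')-J_\alpha(\pi)$. For $\alpha>0$, a Q function has the value and policy
$$V(s)=\alpha\log\sum_a\pi_{\rm ref}(a|s)e^{Q(s,a)/\alpha},\qquad \beta(a|s)=\pi_{\rm ref}(a|s)e^{(Q(s,a)-V(s))/\alpha}.\tag{1}$$
For $\alpha=0$ we take the maximum and the greedy policy, with a fixed tie-breaking rule. Always $V(\bot)=0$.

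We write $\Phi$ for the standard normal distribution function. We write $\Delta_n(\lambda)$ for the total variation distance between $n$ fair bits and $n$ independent bits of mean $1/(1+\lambda)$. For $\lambda\ge1$ it is at least a universal constant times $\min\{1,(\lambda-1)\sqrt n\}$ (Lemma 3).

### 2.2 Related Work

The temporal position of a transition guides replay in ReMERT [1], in episodic backward updates [4] and in reliability-adjusted replay [5]. It is known that outcome-dependent priorities bias Bellman targets [2, 6]. The closest work is by Miró López-Feliu and van Hoof [7], who describe this bias for a fixed buffer and fixed targets and propose corrections. Our Eq. (3) is the population form of their one-step identity. Our subject is how the bias accumulates and feeds back into the policy. Related biases arise from goal relabeling [8] and from imitating successful episodes [9].

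Sensitivity analyses for confounded MDPs [10, 11] allow general distortions with a bounded likelihood ratio at each step. Their bounds grow with the horizon, as they must under that assumption alone (Section 3.1).

We borrow several ideas. Our inductions follow Burkholder's method of special functions [12]. Theorem 1(a) is a counterpart of the sharp estimates for Muckenhoupt $A_1$ weights [13]. The entropy argument in Theorem 1(b) is in the style of Russo and Van Roy [14]. The Gaussian upper bound in Theorem 2 parallels the composition of bounded-range mechanisms in differential privacy [15, 16]. The new point there is that a monotone weight attains this bound at a self-consistent policy.

## 3 Regret of Distance-to-End Prioritization

### 3.1 Revisiting Distance to End

Suppose a safe action pays $0.47$ and a risky action flips a fair coin. Tails ends the episode with no reward. Heads pays $1$ and is followed by a long corridor. If transitions near the end have weight $1.1$ and distant ones have weight $0.9$, the weighted regression values the risky action at $0.45$. The agent then chooses wrongly.

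The loss here is small, and the question is whether it compounds. For general weights it does. Flip $H$ coins, give weight $\kappa$ to each tail and weight $1$ to each head, and reward a suitable set of sequences. The value is then wrong by $\Delta_H(\kappa)$, which tends to one for every $\kappa>1$. A guarantee that is free of the horizon must therefore use more than the size of the weights.

### 3.2 Problem Formulation

A *profile* is a function $w:\{0,1,\dots\}\to[1,\kappa]$, and we put $\delta=\kappa-1>0$. A transition followed by $h$ further transitions has weight $w(h)$. At each iteration, the weight $\exp(-\mathrm{TCE})$ of [1] is a nonincreasing profile after rescaling.

We fix the profile and remove sampling and approximation error. Every pair $(s,a)$ is represented in the buffer, the episode continues under a behavior policy $\beta$, and the update is
$$Q_k(s,a)=\arg\min_q\ \mathbb E^\beta\big[w(h)\,(q-r-\gamma V_{k-1}(s'))^2\,\big|\,s,a\big].\tag{2}$$
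A positive factor depending only on $(s,a)$, such as the on-policiness weight of [1], does not change the minimizer.

**Definition 1 (Tilted Kernel).** Let $u(s)=\mathbb E^\beta_s\,w(T)$, with $u(\bot)=w(0)$. The tilted kernel is
$$\tilde P(s'|s,a)=\frac{P(s'|s,a)\,u(s')}{Pu(s,a)}.\tag{3}$$
A tilde marks quantities computed with $\tilde P$ in place of $P$.

Conditioning on $s'$ in (2) gives $Q_k=\tilde P(r+\gamma V_{k-1})$. For control, round $k$ uses the policy of $Q_{k-1}$ as its behavior policy.

**Lemma 1.** From any initialization, $Q_k$ equals one function $\tilde Q$ for all $k\ge H$. Its policy $\beta$ is optimal at temperature $\alpha$ for the tilted kernel built from $\beta$ itself.

*Proof.* Both $u(s')$ and $V_{k-1}(s')$ depend only on $Q_{k-1}$ at states of smaller height than $s$. By induction, $Q_k$ is final at heights up to $k$. The limit satisfies the tilted optimality equation. ∎

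We call this $\beta$ the *limit policy*. Our examples use $\gamma=1$. They vary continuously with $\gamma$ near one, so requiring $\gamma<1$ would not change any worst case below.

### 3.3 Accuracy of the Critic

For a nonincreasing profile, the expected weight can only grow along an episode:
$$\sum_a\beta(a|s)\,Pu(s,a)=\mathbb E^\beta_s\,w(T-1)\ \ge\ u(s).\tag{4}$$
This inequality makes the distortions telescope.

**Theorem 1.** Let $\tilde P$ be built from a policy $\beta$ and a profile $w$.

(a) Suppose $w$ is nonincreasing and $\beta$ is deterministic. Start from any pair $(s,a)$ and follow $\beta$. Every set $E$ of episodes satisfies
$$\mathbb P(E)^\kappa\le\tilde{\mathbb P}(E)\le1-(1-\mathbb P(E))^\kappa.\tag{5}$$
Consequently $|\tilde Q^\beta-Q^\beta|\le(\log\kappa)/e$ and
$$\int_0^1\mathbb P(R>x)^\kappa\,dx\ \le\ \tilde Q^\beta(s,a)\ \le\ \int_0^1\big(1-\mathbb P(R\le x)^\kappa\big)\,dx.\tag{6}$$
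Whenever $w(0)=\kappa$ and $w(h)\to1$, both sides of (5) are sharp at every value of $\mathbb P(E)$.

(b) Let $\beta$ be arbitrary and suppose $d^\pi\le C\,d^\beta$. Then $|\tilde\eta(\pi)-\eta(\pi)|$ is at most $\frac\delta2\sqrt C$ for a nonincreasing profile, and at most $\delta\sqrt{C\log H/8}$ for every profile.

(c) For $H=n2^n$, some profile and single-action MDP have $\eta-\tilde\eta=\Delta_n(\kappa)$. The factor $\sqrt{\log H}$ is therefore necessary without monotonicity.

The proof is in Appendix A. The theorem identifies three properties of the weights.

- **Limited luck.** For integer $\kappa$, the ends of (6) are the expected minimum and maximum of $\kappa$ independent returns. This holds however many random events an episode contains.
- **Protection by on-policiness.** The ratio $d^\pi/d^\beta$ controls how far the guarantee extends to other policies.
- **A benefit from monotonicity.** Until it reaches constant size, the worst on-policy error has order $\delta$ for nonincreasing profiles and $\delta\sqrt{\log H}$ for arbitrary ones. The general weights of Section 3.1 give $\delta\sqrt H$.

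### 3.4 Regret with a Greedy Policy

Let $\mathsf R_0(\kappa,H)$ be the supremum of the regret of the greedy limit policy, over MDPs of horizon at most $H$ and nonincreasing profiles.

**Theorem 2.**

(a) $\mathsf R_0(\kappa,H)\le\big(\tfrac14\sqrt H+\tfrac1e\big)\log\kappa$.

(b) For every fixed nonincreasing profile and $2\le L<H$, the worst-case regret over MDPs with at most two actions per state is at least $\Delta_{H-L}\big(w(1)/w(L)\big)$.

(c) If $\delta\to0$ and $\delta\sqrt H\to x\in(0,\infty)$, then
$$\mathsf R_0(\kappa,H)\longrightarrow2\Phi(x/4)-1.$$

The proof is in Appendix B. By part (b), every nonincreasing profile that is not constant on $h\ge1$ has worst-case regret tending to one as $H$ grows.

In the hard instance, the agent may leave a sequence of slightly favorable gambles at any time, and leaving takes longer after a win. The last gamble looks unfavorable, so the agent declines it. This fixes the distances to end after the previous gamble, which then looks unfavorable too. The refusal spreads back to the initial state.

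The final clipping range $[0.9,1.1]$ of [1] gives $\log\kappa\approx0.2$. At this ratio the critic is within $0.074$ of its own policy's Q function at every horizon. Yet $\mathsf R_0(\kappa,1000)\ge\Delta_{998}(\kappa)$, which is close to $0.9$.

Theorem 2 also determines how many Monte Carlo records are needed. Suppose the exponent of the weight is averaged over $M$ records, so that the weight is $\prod_{i=1}^Mw(h_i)^{1/M}$. Here $h_1$ is the transition's own record, and the others come from independent rollouts from $(s,a)$.

**Corollary 1.** Fix a nonincreasing profile that is not constant on $h\ge1$. As $H\to\infty$, the worst-case greedy regret tends to zero if and only if $M/\sqrt H\to\infty$.

*Proof.* The independent factors cancel in (2), leaving the profile $w^{1/M}$. Apply Theorem 2(a), Theorem 2(b) with $L$ fixed, and Lemma 3. ∎

When independent records are available, omitting the transition's own record removes the bias entirely. This is in the spirit of the corrections in [7].

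### 3.5 Regret with a Softmax Policy

For $\alpha>0$, let $\mathsf R_\alpha(\kappa)$ be the supremum of $\mathrm{Regret}_\alpha$ of the limit policy. The supremum runs over MDPs of **all** horizons, reference policies and nonincreasing profiles.

**Theorem 3.**

(a) $\mathsf R_\alpha(\kappa)\le\dfrac{\delta^2}{2\alpha}+(1+\kappa^2)\,\delta$.

(b) If $\delta\to0$ and $\delta^2/(4\alpha)\to z\in(0,\infty)$, then
$$\mathsf R_\alpha(\kappa)\longrightarrow\Lambda(z):=1-\frac{1-e^{-z}}{z}.$$

The proof is in Appendix C. Since $\Lambda$ increases from zero to one, the critical temperature has order $(\kappa-1)^2$.

### 3.6 Comparison between Greedy and Softmax Policies

A competing policy can accumulate a large distortion only by repeatedly departing from $\beta$. A greedy policy gives probability zero to an action that looks worse by any margin, so such departures may cost almost nothing in the tilted MDP. A softmax policy makes an action unlikely only if the action looks clearly worse or is penalized by the reference. Each departure then has a price, which limits the damage.

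Theorem 3 also bounds the unregularized loss. For every policy $\pi$,
$$\eta(\pi)-\eta(\beta)\le\alpha D(\pi)+\frac{\delta^2}{2\alpha}+(1+\kappa^2)\delta.$$
At the best temperature the first two terms sum to $\delta\sqrt{2D(\pi)}$. The horizon in Theorem 2 is thus replaced by the information distance from the reference policy.

## 4 Conclusion and Future Work

We have characterized the limit of replay weighted by recorded distances to end. Monotone weights give a sharp guarantee for the critic at every horizon. The worst-case regret is governed by $(\kappa-1)^2H$ for greedy policies and by $(\kappa-1)^2/\alpha$ for softmax policies, with an explicit limit in each case.

These are worst-case results for exact regression. Deterministic transitions are not tilted, so the results are consistent with the benchmark gains reported in [1]. Two directions remain. The first is to weigh this bias against the benefit of prioritization under function approximation. The second is to find the exact softmax limit for a prescribed profile and a uniform reference. Our upper bounds cover that case, but our matching example uses a step profile and a nonuniform reference.

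## A Proof of Theorem 1

Throughout the appendices, $v=(u-1)/\delta\in[0,1]$. For a nonincreasing profile, (4) reads $\sum_a\beta(a|s)Pv\ge v(s)$.

**Lemma 2.** For $p\in[0,1]$ and $u\in[1,\kappa]$, let
$$\Psi(p,u)=\max_{c\in[0,1]}\Big\{c^\kappa+\frac{\kappa c^{\kappa-1}(p-c)}{u}\Big\}.$$
Then $u\Psi(p,u)$ is jointly convex, $\Psi$ is nondecreasing in $u$, and $p^\kappa\le\Psi(p,u)\le p$.

*Proof.* The function $u\Psi$ is a maximum of affine functions of $(p,u)$. The choice $c=p$ gives $p^\kappa$. For $c<p$, the bracket is at most $c^\kappa+\kappa c^{\kappa-1}(p-c)\le p^\kappa$. So we may restrict to $c\ge p$, where the bracket is nondecreasing in $u$. Finally, $\Psi(p,\kappa)=\max_c c^{\kappa-1}p=p$. ∎

The next lemma collects standard facts about coin flips.

**Lemma 3.** For $\lambda\ge1$, the distance $\Delta_n(\lambda)$ is attained by thresholding the number of ones. It is at least $c\min\{1,(\lambda-1)\sqrt n\}$ for a universal $c>0$. If $\lambda\to1$ and $(\lambda-1)\sqrt n\to x\in(0,\infty)$, it tends to $2\Phi(x/4)-1$.

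*Proof.* The likelihood ratio is monotone in the number of ones, which gives the first claim.

For the second, discard a bit if necessary so that $n=2j+1$. For bits of mean $t$, the probability of a majority of ones has derivative $n\binom{2j}{j}(t(1-t))^j$. This is at least a constant times $\sqrt n$ when $|t-\frac12|\le1/(4\sqrt n)$. Integrate over $[1/(1+\lambda),\frac12]$, an interval of length at least $\min\{1,\lambda-1\}/6$.

For the third, the two standardized counts converge to unit-variance normals whose means differ by $x/2$. Their distribution functions converge uniformly, and the largest gap between the limits is $2\Phi(x/4)-1$. ∎

**Proof of Theorem 1(a).** Consider a partial episode ending at a state $s$, after the first action. Let $p$ and $\tilde p$ be the conditional probabilities of $E$ under the two kernels. We show by backward induction that $\tilde p\ge\Psi(p,u(s))$.

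For a complete episode, $\tilde p=p\ge\Psi$. Otherwise let primes denote values after the next transition, so that $Pp'=p$. Jensen's inequality and Lemma 2 give
$$\tilde p=\frac{P[u\,\tilde p']}{Pu}\ge\frac{P[u\,\Psi(p',u)]}{Pu}\ge\Psi(p,Pu)\ge\Psi(p,u(s)).$$
The last step uses (4) and the fact that $\beta$ is deterministic. For the arbitrary first action, omit that step and use $\Psi(p,Pu)\ge p^\kappa$.

This proves the lower bound in (5), and taking complements proves the upper bound. Integrating over the events $\{R>x\}$ gives (6). The bound on $|\tilde Q^\beta-Q^\beta|$ follows from
$$p-p^\kappa=\int_1^\kappa p^t\log(1/p)\,dt\le\int_1^\kappa\frac{dt}{et}=\frac{\log\kappa}{e}.$$

For sharpness, take states $N,\dots,1$ and start at $N$. State $i$ terminates with probability $1/i$ and otherwise moves to $i-1$. From state $i$ the length is uniform on $\{1,\dots,i\}$. Hence the tilted termination probability is $\kappa/W_i$, where $W_i=\sum_{h<i}w(h)=(1+o(1))\,i$.

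Fix $p\in(0,1)$ and let $j=\lfloor pN\rfloor$. State $j$ is visited with probability $j/N\to p$, and with tilted probability
$$\prod_{i=j+1}^N\Big(1-\frac{\kappa}{W_i}\Big)\longrightarrow p^\kappa.$$
Complements of these events attain the upper bound. ∎

**Proof of Theorem 1(b).** Since $(-\log)''\le1$ on $[1,\kappa]$, each pair $(s,a)$ satisfies
$$\mathrm{KL}(P\|\tilde P)=\log Pu-P\log u\le\tfrac{\delta^2}{2}\operatorname{Var}v.$$
Put $S=\sum_{s,a}d^\beta(s,a)\operatorname{Var}v$. By the chain rule, the divergence between the two episode laws of $\pi$ is at most $C\delta^2S/2$. Pinsker's inequality gives $|\tilde\eta(\pi)-\eta(\pi)|\le\frac\delta2\sqrt{CS}$.

If $w$ is nonincreasing, Jensen's inequality and (4) give
$$\sum_a\beta(a|s)\operatorname{Var}v\le\sum_a\beta(a|s)P(v^2)-v(s)^2.$$
The right side telescopes along an episode of $\beta$, so $S\le1$.

For a general profile, $v(s_{t+1})$ and $Pv(s_t,a_t)$ are conditional means of the same $[0,1]$-valued function of $T$, after and before $s_{t+1}$ is revealed. Their difference is at most the total variation distance between the two conditional laws of $T$. Pad episodes to length $H$. Pinsker's inequality and the chain rule for mutual information give
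$$S\le\tfrac12\sum_t I(T;s_{t+1}\mid s_0,a_0,\dots,s_t,a_t)\le\tfrac12\log H,$$
because $T$ takes at most $H$ values. ∎

**Proof of Theorem 1(c).** The chain reveals fair bits $y_1,\dots,y_n$, one per transition, and the state records them. It then follows a corridor of $nj(y)$ transitions, where $j(y)\in\{0,\dots,2^n-1\}$ is the integer with binary digits $y$. The horizon is $n2^n$.

The transition that reveals $y_i$ has distance to end $nj(y)+n-i$. This number determines $(y,i)$, so we may define
$$w\big(nj(y)+n-i\big)=\kappa^{1-y_i}.$$
Under the tilted kernel, the bits are then independent with mean $1/(1+\kappa)$. On the $n$-th transition, pay the indicator of the threshold set of Lemma 3. ∎

## B Proof of Theorem 2

**Proof of (a).** Let $\pi^*$ be optimal for $P$. By Lemma 1, $\tilde\eta(\beta)\ge\tilde\eta(\pi^*)$. Theorem 1(a) then gives
$$\eta(\pi^*)-\eta(\beta)\le\big[\eta(\pi^*)-\tilde\eta(\pi^*)\big]+\big[\tilde\eta(\beta)-\eta(\beta)\big]\le\mathrm{TV}\big(\mathbb P^{\pi^*},\tilde{\mathbb P}^{\pi^*}\big)+\frac{\log\kappa}{e}.\tag{7}$$
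Since $\log u\in[0,\log\kappa]$, Hoeffding's lemma gives $\log Pu-P\log u\le(\log\kappa)^2/8$. The chain rule and Pinsker's inequality bound the total variation by $\frac14\sqrt H\log\kappa$. ∎

**Proof of (b).** Let $n=H-L$ and $\lambda=w(1)/w(L)$. We may assume $\lambda>1$. Fix $q\in(1/(1+\lambda),\frac12)$ and a function $g:\{0,1\}^n\to[0,1]$ that is strictly increasing in each bit. For a shorter word $y$, let $g(y)$ be the mean of $g$ when $y$ is completed by independent bits of mean $q$. Thus
$$g(y)=q\,g(y1)+(1-q)\,g(y0),\qquad g(y1)>g(y0).$$

The decision states are the words of length at most $n$, and $s_0$ is the empty word.

- The action *go* is available at words shorter than $n$. It appends a fair bit and pays nothing.
- The action *stop* pays $g(y)$. If $y$ ends in $1$, a corridor of $L-1$ further transitions follows. Otherwise the episode ends at once.

We claim that $\beta$ stops everywhere. This is forced at length $n$. If $\beta$ stops at $y0$ and $y1$, then $u(y0)=w(1)$ and $u(y1)=w(L)$. The tilted probability of a one is $1/(1+\lambda)<q$, so
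$$\tilde Q(y,\mathit{go})<g(y)=\tilde Q(y,\mathit{stop}).$$
The claim follows by induction.

Comparing with the policy that goes on whenever it can, the regret is at least $\mathbb E_{1/2}\,g-\mathbb E_q\,g$, where the subscript is the mean of the bits. Let $q\downarrow1/(1+\lambda)$, and let $g$ tend to the indicator of the threshold set of Lemma 3. ∎

**Proof of (c).** For the lower bound, apply (b) with $L=2$, $w(0)=w(1)=\kappa$ and $w(2)=1$, and use Lemma 3.

For the upper bound we refine the estimate of the total variation in (7). Under $\mathbb P^{\pi^*}$, let $Z_t=u(s_{t+1})/Pu(s_t,a_t)$ for $t<T$, and $Z_t=1$ for $T\le t<H$. The total variation equals $\mathbb E(1-\prod_tZ_t)_+$. We have $|Z_t-1|\le\delta$. Given the past and $a_t$, the variable $Z_t$ has mean one and variance $\sigma_t^2\le\delta^2/4$.

Take independent random signs $\xi_t$ and put
$$Z_t'=Z_t\Big(1+\xi_t\sqrt{\delta^2/4-\sigma_t^2}\Big).$$
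By conditional Jensen, replacing $Z_t$ by $Z'_t$ can only increase $\mathbb E(1-\prod_tZ_t)_+$. Now $Z_t'=1+O(\delta)$ has conditional mean one and conditional variance $\delta^2/4+O(\delta^4)$. For fixed real $\omega$, Taylor expansion gives, uniformly in the past,
$$\mathbb E\big[(Z'_t)^{i\omega}\mid\text{past}\big]=1-(\omega^2+i\omega)\frac{\delta^2}{8}+O(\delta^3).$$

The main term is deterministic and has modulus at most one for small $\delta$. Conditioning $H$ times therefore incurs a total error $O(H\delta^3)\to0$, and
$$\mathbb E\Big(\prod_tZ'_t\Big)^{i\omega}\longrightarrow e^{-(\omega^2+i\omega)x^2/8}.$$
So along any sequence of MDPs and profiles, $\log\prod_tZ'_t$ converges in law to $W\sim\mathcal N(-x^2/8,x^2/4)$. The function $(1-e^y)_+$ is bounded and continuous, and $\mathbb E(1-e^W)_+=2\Phi(x/4)-1$. ∎

## C Proof of Theorem 3

Let $\beta$ be the limit policy at temperature $\alpha>0$, with tilted values $\tilde Q$ and $\tilde V$. Let $V^\beta$ be its true regularized value, and let $Q^*,V^*$ be the true regularized optimal values. The soft maximum in (1) lies between the smallest and largest Q values, so $0\le\tilde V\le m$ by induction.

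We measure values by their shortfall from $m$:
$$\tilde\ell(s)=m(s)-\tilde V(s),\qquad\tilde\ell(s,a)=m(s)-\tilde Q(s,a).$$
Define $\ell^*$ likewise from $V^*$ and $Q^*$. For a fixed pair $(s,a)$ and a possible successor $s'$, put
$$c(s')=m(s)-r(s,a,s')-\gamma m(s')\ge0,\qquad Y(s')=c(s')+\gamma\tilde\ell(s')\in[0,1].$$
Then $\tilde\ell(s,a)=\tilde PY$. Since the KL penalty is nonnegative, $\sum_a\beta(a|s)\tilde\ell(s,a)\le\tilde\ell(s)$.

Lemma 4 shows that the agent values its own policy accurately. Lemma 5 bounds how much it undervalues the best policy. Lemma 6 gives the matching example.

**Lemma 4.** $|V^\beta-\tilde V|\le\kappa^2\delta$.

*Proof.* Let $\varepsilon=V^\beta-\tilde V$ and $\chi(y)=2y-y^2$. On $[0,1]$, the function $\chi$ is concave, nondecreasing and 2-Lipschitz, with $\chi(0)=0$. We prove by induction on height that
$$|\varepsilon(s)|\le\tfrac\delta2\,\chi(\tilde\ell(s))+\tfrac{\kappa^2\delta}{2}\big(1-v(s)^2\big).\tag{8}$$
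This implies the lemma, and it holds at $\bot$.

Subtracting the two Bellman equations of $\beta$ gives $\varepsilon(s)=\sum_a\beta(a|s)\,[b+\gamma P\varepsilon]$, where
$$b=\tilde PY-PY=\frac{\operatorname{Cov}(u,Y)}{Pu},\qquad|b|\le\delta\sqrt{\operatorname{Var}v\,\operatorname{Var}Y}.$$
Moreover $\gamma\chi(\tilde\ell(s'))\le\chi(Y(s'))$, and
$$P\chi(Y)=\chi(PY)-\operatorname{Var}Y\le\chi(\tilde\ell(s,a))+2|b|-\operatorname{Var}Y.$$
The induction hypothesis therefore gives
$$|b|+\gamma P|\varepsilon|\le\tfrac\delta2\chi(\tilde\ell(s,a))+\tfrac{\kappa^2\delta}{2}\big(1-(Pv)^2\big)+\Big[\kappa|b|-\tfrac\delta2\operatorname{Var}Y-\tfrac{\kappa^2\delta}{2}\operatorname{Var}v\Big].$$
The last bracket is nonpositive by the AM–GM inequality. Averaging over $a\sim\beta$ and using Jensen's inequality and (4) gives (8). ∎

**Lemma 5.** Let $g(y)=4y$ on $[0,\frac12]$ and $g(y)=1/(1-y)$ on $[\frac12,1)$. For every $\theta\in(0,1)$,
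$$V^*-\tilde V\le\Lambda\Big(\frac{\delta^2}{4\theta^2\alpha}\Big)+\alpha\int_0^\theta g.$$

*Proof.* Write $\zeta=\delta^2/(4\theta^2\alpha)$.

**Step 1: Two auxiliary functions.** The function $g$ is continuously differentiable, with $g'=\max\{4,g^2\}$. Put $G(v)=\int_{\theta v}^\theta g$ on $[0,1]$. Then
$$G\ge0,\qquad G'\le0,\qquad G''=-\max\{4\theta^2,(G')^2\}.$$
In particular $e^G$ is concave and nonincreasing. By (4),
$$\log\sum_a\beta(a|s)\,e^{G(Pv)}\le G(v(s)).\tag{9}$$

Next, the function $u\mapsto u\,[\alpha G((u-1)/\delta)+\zeta^{-1}\log u]$ is concave on $[1,\kappa]$, because its second derivative is
$$\frac{2\alpha G'}{\delta}+\frac{u\alpha G''}{\delta^2}+\frac1{\zeta u}\le-\frac{4\theta^2\alpha}{\delta^2}+\frac1\zeta=0.$$
Applying Jensen's inequality under $P$ and dividing by $Pu$ gives
$$\alpha\,\tilde PG(v)+\zeta^{-1}\mathrm{KL}(\tilde P\|P)\le\alpha\,G(Pv).\tag{10}$$

Finally, let $f(y)=e^{-\zeta}(e^{\zeta y}-1)/\zeta$ for $y\le1$, extended with slope one for $y>1$. It is convex, increasing and 1-Lipschitz, with $f(0)=0$. Hence $c+\gamma f(y)\ge f(c+\gamma y)$ for all $c\ge0$ and real $y$.

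We prove by induction on height that
$$\ell^*(s)\ge f\big(\tilde\ell(s)-\alpha G(v(s))\big).\tag{11}$$
At $\bot$ the left side is zero and the right side is nonpositive.

**Step 2: Transitions.** The induction hypothesis and $G\ge0$ give
$$\ell^*(s,a)=P[c+\gamma\ell^*]\ge Pf\big(Y-\alpha G(v)\big)=f\Big(\zeta^{-1}\log Pe^{\zeta(Y-\alpha G(v))}\Big).$$
The last equality holds because every argument of $f$ is at most one. Now apply the variational inequality $\log Pe^X\ge\tilde PX-\mathrm{KL}(\tilde P\|P)$ and then (10). This gives
$$\ell^*(s,a)\ge f(y_a),\qquad y_a=\tilde\ell(s,a)-\alpha G(Pv).$$

**Step 3: Actions.** For a vector $y$ indexed by actions, write
$$\operatorname{smin}y=\min_\pi\Big\{\sum_a\pi(a)y_a+\alpha\mathrm{KL}(\pi\|\pi_{\rm ref})\Big\}=-\alpha\log\sum_a\pi_{\rm ref}(a|s)e^{-y_a/\alpha}.$$
Since $f$ is convex, increasing and 1-Lipschitz, the first formula shows that $\operatorname{smin}f(y)\ge f(\operatorname{smin}y)$. The second formula, (1) and (9) give
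$$\operatorname{smin}y=\tilde\ell(s)-\alpha\log\sum_a\beta(a|s)e^{G(Pv)}\ge\tilde\ell(s)-\alpha G(v(s)).$$
As $\ell^*(s)=\operatorname{smin}\ell^*(s,\cdot)$, this proves (11).

**Step 4: Conclusion.** The function $y-f(y)$ is nondecreasing and $\tilde\ell\le1$. Therefore
$$V^*-\tilde V=\tilde\ell-\ell^*\le\tilde\ell-f(\tilde\ell)+\alpha G(0)\le1-f(1)+\alpha G(0),$$
and $1-f(1)=\Lambda(\zeta)$. ∎

**Lemma 6.** If $\delta\to0$ and $\delta^2/(4\alpha)\to z\in(0,\infty)$, then $\liminf\mathsf R_\alpha(\kappa)\ge\Lambda(z)$.

*Proof.* Fix $z'\in(0,z)$ and $\rho\in(0,\frac16)$. We build a finite tree from copies of one block.

**Step 1: The block.** Let $k\ge3$ and $n=k^2$. A block is entered at $B$ and has the nodes below, with $1\le j\le n$. Chance nodes have one action. At a decision node, *stop* ends the episode at once, and $p$ is the intended probability of stopping. The last column is the resulting probability of stopping inside the block.

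| Node | Type | Moves | $v$ |
|---|---|---|---|
| $B$ | chance | to $A_n$ with probability $1/k$, otherwise exit | $\frac1{2k}$ |
| $A_j$ | chance | exit with probability $1/k$, otherwise to $D_j$ | $\frac12$ |
| $D_j$ | decision, $p=\frac1{k-1}$ | stop, or go to $A_{j-1}$ | $\frac{k}{2(k-1)}$ |
| $A_0$ | decision, $p=\frac12$ | stop, or go to the exit | $\frac12$ |

The exit has $v=0$. Every episode that exits will pass through a deterministic corridor of $L=2n+3$ transitions. Take $w(h)=\kappa$ for $h<L$ and $w(h)=1$ otherwise. Stopping inside a block takes fewer than $L$ transitions. So under the intended policy, $u=1+\delta v$ with $v$ as tabulated.

Consider one pass through the block that never stops. Let $S$ be the expected sum of $\operatorname{Var}v$ over its chance nodes. Let $K$ be the expected sum of $-\log(1-p)$ over its decision nodes. With $e_k=(1-1/k)^n$,
$$S=\frac{k-1}{4k^2}+\frac{1-e_k}{4(k-1)},\qquad K=\Big(1-\frac1k\Big)(1-e_k)\log\frac{k-1}{k-2}+\frac{e_k}{k}\log2.$$
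Thus $K/S\to2$ as $k\to\infty$. Fix $k$ so large that
$$K/S<4-2z'/z.\tag{12}$$

**Step 2: Rewards and the reference policy.** Each node carries a *level* $x$, which will equal its tilted value.

At a chance node, let $\bar v=Pv+\delta\operatorname{Var}v/(1+\delta Pv)$ be the tilted mean of $v$ over the children. The child $s'$ gets level $x-\frac\delta z(v(s')-\bar v)$.

At a decision node, *stop* pays $x+\rho$ and has reference probability $pe^{-\rho/\alpha}$. The action *go* leads to level
$$x+\alpha\log\frac{1-p}{1-pe^{-\rho/\alpha}}.$$

We call the exits of blocks *checkpoints*. The root is also a checkpoint, with level $3\rho$. Fix an integer $N$. A checkpoint at level $x$ follows the first applicable rule below.

1. If $x\ge1-3\rho$, or $N$ blocks have been completed, it pays $x$ and a corridor leads to $\bot$.
2. If $x\ge2\rho$, a corridor leads to a new block at level $x$.
3. Otherwise there are two actions. *Quit* leads through a corridor to $\bot$. *Restart* leads through a corridor to a new block at level $3\rho$, and has reference probability $(e^{x/\alpha}-1)/(e^{3\rho/\alpha}-1)$.

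There are no other rewards. Within a block the level moves by $O(\delta)$. For small $\delta$, all levels therefore lie in $[\rho,1-2\rho]$, all returns lie in $[0,1]$, and the reference policy has full support.

Backward induction now shows that the limit policy stops with the intended probabilities and that $\tilde V$ equals the level. At a chance node, the children's levels have tilted mean $x$. At a decision node, the two terms $\pi_{\rm ref}\,e^{(\tilde Q-x)/\alpha}$ are $p$ and $1-p$. Under rule 3, $\sum_a\pi_{\rm ref}\,e^{\tilde Q/\alpha}=e^{x/\alpha}$. Only chance nodes have random transitions, so nothing else is tilted. Lemma 4 gives
$$J_\alpha(\beta)\le3\rho+\kappa^2\delta.\tag{13}$$

**Step 3: A better policy.** Let $\pi$ always choose *go* and *restart*. Since $e^{-\rho/\alpha}\to0$ and $\alpha=O(\delta^2)$, its KL penalty inside a block is $o(\delta^2)$. Its penalty for restarting from level $x$ is at most $3\rho-x+o(\delta^2)$.

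Let $\xi=O(\delta)$ be the change of level over one block under $\pi$ and the true kernel. Up to $O(\delta^2)$, it is $-\delta/z$ times the sum of the martingale differences $v(s')-Pv$ at the chance nodes. Using $\alpha=(1+o(1))\delta^2/(4z)$, the definitions in Step 2 give
$$\mathbb E\xi=\frac{\delta^2}{z}\Big(S-\frac K4\Big)+o(\delta^2),\qquad\mathbb E\xi^2=\frac{\delta^2}{z^2}S+o(\delta^2).$$
Consequently,
$$\mathbb E\,\frac{1-e^{-z'\xi}}{z'}=\frac{\delta^2}{z}\Big(S-\frac K4-\frac{z'}{2z}S\Big)+o(\delta^2),$$
and the bracket is positive by (12).

Define
$$\varphi(x)=1-3\rho-\int_x^1e^{-z'(y-3\rho)}\,dy.$$
Then $\varphi(x+\xi)-\varphi(x)=e^{-z'(x-3\rho)}(1-e^{-z'\xi})/z'$. Also $\varphi'\ge1$ below $3\rho$, so a restart raises $\varphi$ by at least $3\rho-x$.

For small $\delta$, the expected increase of $\varphi$ between consecutive checkpoints therefore exceeds the expected penalty by at least $c_0\delta^2$. The constant $c_0>0$ does not depend on the level or on $N$. Let $\nu$ be the number of blocks completed and $x_{\rm fin}$ the final level. Summing over checkpoints gives
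$$\mathbb E\varphi(x_{\rm fin})-\alpha D(\pi)\ge\varphi(3\rho)+c_0\delta^2\,\mathbb E\nu.$$

The left side is at most one. So for fixed $\delta$, the mean $\mathbb E\nu$ is bounded in $N$, and $\mathbb P(\nu=N)\to0$. If $\nu<N$, the payment is at least $1-3\rho\ge\varphi(x_{\rm fin})$. In every case it is at least $\varphi(x_{\rm fin})-1$. Hence
$$\liminf_{N\to\infty}J_\alpha(\pi)\ge\varphi(3\rho)\ge\Lambda(z')-3\rho.$$
Together with (13), this gives $\mathsf R_\alpha(\kappa)\ge\Lambda(z')-6\rho-\kappa^2\delta$ for small $\delta$. Let $\delta\to0$, then $\rho\to0$ and $z'\to z$. ∎

**Proof of Theorem 3.** Lemmas 4 and 5 give, for every $\theta\in(0,1)$,
$$\mathsf R_\alpha(\kappa)\le\Lambda\Big(\frac{\delta^2}{4\theta^2\alpha}\Big)+\alpha\int_0^\theta g+\kappa^2\delta.$$

For (a), take $4\theta^2=\min\{1,\delta/\alpha\}$, so that $\int_0^\theta g=2\theta^2$, and use $\Lambda(y)\le y/2$. If $\alpha\le\delta$, the first two terms sum to at most $\delta^2/(2\alpha)+\delta/2$. Otherwise they sum to at most $\delta$.

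For (b), we have $\alpha\to0$. Holding $\theta$ fixed gives $\limsup\mathsf R_\alpha(\kappa)\le\Lambda(z/\theta^2)$. Let $\theta\to1$ and combine with Lemma 6. ∎
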